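# The Exact Limit of Linear Source Coding over Finite Rings Need Not Have a Single-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Skoglund gave a rate at which an irreducible Markov source can be compressed by a linear mapping over a finite ring, and suspected that linear mappings can do better. This paper determines how much better, when the rate of an encoder is measured by the number of its distinct outputs. For every finite ring and every irreducible Markov or stationary ergodic source on it, the least rate of linear coding is an infimum over finite modules. The known rate is the value at the free module.

The main result is that this infimum cannot be simplified in general. For every non-empty effectively closed set $E\subseteq(0,1)$, we construct a finite commutative Frobenius ring and a fixed labelling of nine independent Bernoulli($\theta$) bits by ring elements, such that linear coding reaches the entropy if and only if $\theta\in E$. The same holds for a family of irreducible Markov chains on the whole ring. Hence there is one ring over which optimality of linear coding is undecidable and the least rate has no single-letter formula. If instead the labelling may be chosen to suit the source, linear coding is optimal over every finite commutative Frobenius ring, although not over every finite commutative ring.

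## I. Introduction

The subject of this paper is the following question.

**Problem 1 (Linear Source Coding over a Finite Ring).** Let $X=(X^{(1)},X^{(2)},\dots)$ be a source with values in a finite ring $\mathfrak R$. What is the infimum $r_{\rm lin}(X)$ of the numbers $r$ for which there are, for all large $n$, a matrix $\mathbf A\in\mathfrak R^{k\times n}$ (with $k$ arbitrary) and a decoder $\psi$ satisfying
$$
|\mathbf A\mathfrak R^n|\le 2^{nr},\qquad \Pr\{\psi(\mathbf AX^n)\ne X^n\}\to0\ ?
$$

Linear coding is called *optimal* for $X$ if $r_{\rm lin}(X)$ equals the entropy rate $h(X)$. It is optimal over finite fields [3], [4]. Other rings are of interest because a linear encoder allows a sum in the ring to be computed from separately encoded summands [5], [2].

For an irreducible Markov source, Huang and Skoglund [1, Theorem IV.1] obtain the achievable rate
$$
r_{\rm HS}(X)=\max_{0\ne\mathfrak I\le_l\mathfrak R}\frac{\log|\mathfrak R|}{\log|\mathfrak I|}\,\min\big\{H(\mathbf S_{\mathfrak R/\mathfrak I}|\pi),\ h(X)-h(X+\mathfrak I)\big\}.\tag{1}
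$$
The maximum is over left ideals, and the first term in the minimum is computed from stochastic complements. They leave open whether linear coding over every non-field ring can be optimal. In a footnote to [1, Section IV] they also suggest that their analysis does not exhaust what a linear encoder can do.

The definition of rate matters here. Problem 1 counts the distinct outputs of the encoder, which is the coding rate identified in the proof of [1, Theorem IV.1]. That proof then bounds this number by $|\mathfrak R|^k$. If all $k$ output symbols are charged in full, (1) cannot be improved at all (Corollary III.2). For Problem 1 itself we prove three things.

1. For every finite ring and every irreducible Markov or stationary ergodic source, $r_{\rm lin}$ is an infimum over finite modules (Theorem III.1).
2. In a fixed one-parameter family of i.i.d. or Markov sources over a suitable ring, the set of parameters at which linear coding is optimal can be any non-empty effectively closed set (Theorem V.1). So no refinement of (1) by finitely many entropy terms and auxiliary variables of bounded alphabet is exact for all rings. Over one fixed ring, no algorithm decides optimality (Corollary V.2).
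3. Over a commutative Frobenius ring, some relabelling of the source always makes linear coding optimal (Theorem VI.1). Even with its best labelling, (1) can be too large by a factor of order $\log|\mathfrak R|$. The Frobenius assumption cannot be dropped (Example VI.2).

The closest predecessors of the first result concern Abelian group codes [6], [7]. There the rate involves an optimization over the multiplicities of finitely many cyclic groups, and single-letter expressions result.

The background of the second result is work on ranks of subspaces. Kühne and Yashfe [8] proved that approximate representability of a matroid by subspaces is undecidable. For a fixed, sufficiently large number of subspaces, the cone of rank vectors is not semialgebraic [9], and validity of linear inequalities on it is undecidable [10]. Universality of its linear images is the subject of [11]. Our auxiliary Proposition IV.2 is a statement of the same kind, proved here in the form we need. We claim no novelty for that phenomenon.

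The new step is to force such a structure by a source. A source imposes only lower bounds on the sizes of submodules, and optimality adds a single upper bound. The lower bounds must be conditional entropies, and they must hold for all ideals at once. Section V meets these requirements with a commutative ring and nine independent bits.

Several tools are borrowed. Hatami and Norine [12] used Hilbert's tenth problem to obtain undecidable linear inequalities between densities. Encoding computations in normalized ranks through families of finite graphs appears in [13], and normalized ranks of modules are studied in [14]. Encoding non-commuting matrices by commuting nilpotent ones goes back to [15].

## II. Preliminaries

### A. Some Notation

Logarithms are to base 2, $H_2$ is the binary entropy function, and $\mathbb N$ contains $0$. Dimensions and ranks are over $\mathbb F_2$. In Sections IV and V and Appendix A, $\mathbb F_2$-linear maps act on the right and are composed from left to right.

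### B. Sources and Typical Sequences

A *source* is a process on a finite alphabet that is either stationary ergodic, or an irreducible Markov chain with any initial distribution. We write $\mu$ for the stationary law, and all entropy rates refer to $\mu$. The actual law of a source is at most a constant multiple of $\mu$.

For a source with values in $\mathfrak R$ and a left ideal $\mathfrak I$, let $X+\mathfrak I$ be the process of cosets, and put
$$h_{\mathfrak I}=h(X)-h(X+\mathfrak I).$$
In particular, $h_{\mathfrak R}=h(X)$. For $\eta>0$, let $\mathcal T_\eta$ be the set of $\mathbf x\in\mathfrak R^n$ with $\mu(\mathbf x)>0$ and
$$
\left|\frac1n\log\frac{\mu(\mathbf x+\mathfrak I^n)}{\mu(\mathbf x)}-h_{\mathfrak I}\right|\le\eta\quad\text{for every left ideal }\mathfrak I .
$$

**Lemma II.1.** We have $\mu(\mathcal T_\eta)\to1$. Moreover, for every left ideal $\mathfrak I$:

1. each coset of $\mathfrak I^n$ contains at most $2^{n(h_{\mathfrak I}+\eta)}$ elements of $\mathcal T_\eta$;
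2. if $\mathcal D$ meets each coset of $\mathfrak I^n$ in at most $K$ points, then $\mu(\mathcal D\cap\mathcal T_\eta)\le K2^{-n(h_{\mathfrak I}-\eta)}$.

*Proof.* The first claim is the Shannon–McMillan–Breiman theorem [16], applied to $X$ and to the finitely many processes $X+\mathfrak I$. The conditional probability of a typical sequence given its coset lies between $2^{-n(h_{\mathfrak I}+\eta)}$ and $2^{-n(h_{\mathfrak I}-\eta)}$, which gives 1) and 2). ∎

Suppose $X$ is irreducible Markov with invariant distribution $\pi$. Let $A$ range over the non-empty intersections of its state space with cosets of $\mathfrak I$. The chain observed only while in $A$ is irreducible Markov. Its transition matrix is the *stochastic complement* $\mathbf S_A$, and its invariant distribution is $\pi_A=\pi(\cdot|A)$ [17]. Writing $H(\mathbf S_A|\pi_A)$ for its entropy rate, the term in (1) is
$$H(\mathbf S_{\mathfrak R/\mathfrak I}|\pi)=\sum_A\pi(A)H(\mathbf S_A|\pi_A).$$
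The next lemma settles a comparison left open in [1, Section III].

**Lemma II.2.** For every irreducible Markov source, $h_{\mathfrak I}\le H(\mathbf S_{\mathfrak R/\mathfrak I}|\pi)$. Hence
$$r_{\rm HS}(X)=\max_{0\ne\mathfrak I\le_l\mathfrak R}\frac{\log|\mathfrak R|}{\log|\mathfrak I|}\,h_{\mathfrak I}.\tag{2}$$

*Proof.* The argument is in Appendix B. ∎

### C. Rings, Modules and Linear Mappings

Rings are finite and have an identity. Modules are finite unital right modules. For a module $M$ and a left ideal $\mathfrak I$, we write $M\mathfrak I$ for the additive group generated by the products $va$ with $v\in M$ and $a\in\mathfrak I$. A module is *torsionless* if it embeds in some $\mathfrak R^k$.

The *linear encoders* $\mathbf x\mapsto\mathbf{Ax}$ are exactly the module homomorphisms $\mathfrak R^n\to\mathfrak R^k$. We also use *module encoders*, which are homomorphisms from $\mathfrak R^n$ to an arbitrary module. Allowing these in Problem 1 defines a number $r_{\rm mod}(X)\le r_{\rm lin}(X)$.

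A finite commutative ring is *Frobenius* if it is self-injective. Every module over such a ring is torsionless [18, §15], so in that case $r_{\rm mod}=r_{\rm lin}$.

Let $\mathfrak A$ be a finite commutative local $\mathbb F_2$-algebra with maximal ideal $\mathfrak p$. Its dual space $\mathfrak A^*$ is a module under $(\lambda b)(a)=\lambda(ba)$. The *trivial extension* of $\mathfrak A$ is
$$\widehat{\mathfrak A}=\mathfrak A\oplus\mathfrak A^*,\qquad (a,\lambda)(b,\lambda')=(ab,\ \lambda b+\lambda'a).$$
It is commutative and local, with maximal ideal $\mathfrak p\oplus\mathfrak A^*$. It is Frobenius, because applying the functional $(a,\lambda)\mapsto\lambda(1)$ to a product gives the non-degenerate form $\lambda(b)+\lambda'(a)$ [18, §16].

**Lemma II.3.** For a source with values in $\mathfrak A\subseteq\widehat{\mathfrak A}$, the number $r_{\rm lin}$ over $\widehat{\mathfrak A}$ equals $r_{\rm mod}$ over $\mathfrak A$.

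*Proof.* A linear encoder over $\widehat{\mathfrak A}$ restricts to a module encoder over $\mathfrak A$ whose image is no larger.

Conversely, let a module encoder over $\mathfrak A$ have image $M$, and let $\lambda_1,\dots,\lambda_k$ be a basis of the dual space of $M$. The map $v\mapsto(a\mapsto\lambda_i(va))_{i\le k}$ embeds $M$ in $(\mathfrak A^*)^k$ as an $\mathfrak A$-module. Since $\mathfrak A^*\mathfrak A^*=0$, the composition
$$\widehat{\mathfrak A}^n\to\mathfrak A^n\to M\to(\mathfrak A^*)^k\subseteq\widehat{\mathfrak A}^k$$
is $\widehat{\mathfrak A}$-linear. It has $|M|$ outputs and separates the same source sequences as the given encoder. ∎

### D. Effectively Closed Sets and Single-Letter Formulas

**Definition II.4.** A set $E\subseteq(0,1)$ is *effectively closed* if there is a computably enumerable set $W$ of triples of natural numbers $a<b\le c$ such that
$$E=(0,1)\setminus\bigcup_{(a,b,c)\in W}(a/c,\ b/c).$$

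**Definition II.5.** A function of finitely many real variables *has a single-letter formula* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.

This definition is generous. It admits every finite expression built from arithmetic operations, logarithms, matrix inverses, and infima or suprema over auxiliary random variables on alphabets of bounded size. It also admits expressions involving any fixed number of letters.

We use two classical theorems.

**Theorem II.6 (Davis–Putnam–Robinson–Matiyasevich [19]).** For every computably enumerable $W\subseteq\mathbb N^3$, there is an integer polynomial $P$ such that $(a,b,c)\in W$ if and only if $P(a,b,c,\mathbf t)=0$ for some tuple $\mathbf t$ of natural numbers.

**Theorem II.7 (Wilkie [20]).** Every subset of $\mathbb R$ definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

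## III. Coding Theorem of Linear Coding for One Source

Call a pair $(t,M)$, consisting of a real number $t>0$ and a module $M$, *feasible* if
$$t\log|M\mathfrak I|\ge h_{\mathfrak I}\quad\text{for every left ideal }\mathfrak I.\tag{3}$$

**Theorem III.1.** For every source with values in a finite ring,
$$r_{\rm lin}(X)=\inf\{t\log|M|:\ (t,M)\text{ feasible},\ M\text{ torsionless}\}.$$
The same formula without the word "torsionless" gives $r_{\rm mod}(X)$.

**Remark 1.** Replacing $M$ by $M\oplus\mathfrak R^j$ increases $\log|M\mathfrak I|$ by at least $j$ for every $\mathfrak I\neq0$, and increases $\log|M|$ by $j\log|\mathfrak R|$. A small violation of (3) can therefore be repaired at a small cost.

*Proof of Theorem III.1.* Both classes of modules contain $\mathfrak R$ and are closed under submodules and direct sums, so one argument covers both.

1) *Achievability.* Let $(t,M)$ be feasible, let $\eta>0$, and put $N=M^{\lceil tn\rceil}\oplus\mathfrak R^{\lceil2\eta n\rceil}$. Then $\log|N\mathfrak I|\ge n(h_{\mathfrak I}+2\eta)$ for all $\mathfrak I\ne0$. Draw $v_1,\dots,v_n$ independently and uniformly from $N$, and encode by $\phi(\mathbf x)=\sum_iv_ix_i$. The decoder looks for a unique element of $\mathcal T_\eta$ with the observed image.

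Let $\mathbf d\ne0$, and let $\mathfrak I$ be the left ideal generated by its coordinates. The additive map $(v_i)\mapsto\sum_iv_id_i$ has image $N\mathfrak I$, so $\Pr\{\phi(\mathbf d)=0\}=|N\mathfrak I|^{-1}$. By Lemma II.1, a given typical sequence collides with another typical sequence with probability at most
$$\sum_{\mathfrak I\ne0}2^{n(h_{\mathfrak I}+\eta)}\,2^{-n(h_{\mathfrak I}+2\eta)}\to0 .$$
The source is typical with probability tending to one. Hence some choice of $\phi$ has vanishing error probability, and its rate is at most $t\log|M|+2\eta\log|\mathfrak R|+o(1)$.

2) *Converse.* Consider encoders $\phi$ of rate at most $r$ with vanishing error probability. Let $M=\phi(\mathfrak R^n)$, and let $\mathcal D$ be the set of correctly decoded sequences. The encoder is injective on $\mathcal D$, and $\phi(\mathfrak I^n)\subseteq M\mathfrak I$. So $\mathcal D$ meets each coset of $\mathfrak I^n$ in at most $|M\mathfrak I|$ points. Since $\mu(\mathcal D\cap\mathcal T_\eta)$ stays bounded away from zero, Lemma II.1 gives
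$$\log|M\mathfrak I|\ge n(h_{\mathfrak I}-2\eta)\tag{4}$$
for large $n$. The pair $(1/n,\ M\oplus\mathfrak R^{\lceil2\eta n\rceil})$ is therefore feasible, with value at most $r+2\eta\log|\mathfrak R|+o(1)$.

Letting $\eta\to0$ in both parts completes the proof. ∎

**Corollary III.2.** Let $X$ be irreducible Markov. If an encoder $\mathfrak R^n\to\mathfrak R^k$ is charged the rate $\frac kn\log|\mathfrak R|$, the infimum of achievable rates is exactly $r_{\rm HS}(X)$.

*Proof.* For achievability take $M=\mathfrak R$ above, so that $N$ is free, and use (2). For the converse, note that $M\mathfrak I\subseteq\mathfrak I^k$ in (4). ∎

**Corollary III.3.** Let $X_1,\dots,X_s$ be $\mathfrak R$-valued processes whose sum $Z$ is a source. Then $Z$ can be computed from separate linear encodings at any common rate above $r_{\rm lin}(Z)$. Suppose in addition that $X_1,\dots,X_{s-1}$ are i.i.d. uniform, and independent of each other and of $Z$. Then each encoder in any linear scheme needs rate at least $r_{\rm lin}(Z)$.

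*Proof.* For the first claim, use the same encoder everywhere and add the outputs, as in [5] and [1, Theorem V.2]. For the second, reveal every sequence except $X_j^n$ to the decoder. The revealed sequences are jointly independent of $Z^n$, and given them, $\phi_j(X_j^n)$ is equivalent to $\phi_j(Z^n)$. Fixing their most favourable value gives a decoder of $Z^n$ from $\phi_j(Z^n)$. ∎

## IV. Approximate Solutions of Matrix Equations

We consider sequences of linear maps indexed by a size parameter $m\to\infty$, and write $F\approx G$ if $\operatorname{rank}(F-G)=o(m)$. This relation is preserved by sums and by composition on either side. Also, $FK\approx GK$ implies $F\approx G$ whenever $\dim\ker K=o(m)$.

**Definition IV.1.** A *system* is a finite set $\mathcal S$ of non-commutative polynomials over $\mathbb F_2$, together with three distinguished polynomials $e_0,e_1,e_2$. We require $\mathcal S$ to contain
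$$e_0+e_1+e_2-1,\qquad e_k^2-e_k,\qquad e_ke_l\quad(k\ne l).$$
An *approximate solution* is a sequence of substitutions of $m\times m$ matrices for the variables, with $m\to\infty$, under which $f\approx0$ for all $f\in\mathcal S$. It has *profile* $(w_0,w_1,w_2)$ if $\operatorname{rank}(e_k)/m\to w_k$ for each $k$.

In any approximate solution, $\operatorname{diag}(e_0,e_1,e_2)\approx[e_ke_l]_{k,l}$. The latter matrix factors through $\mathbb F_2^m$, so
$$\sum_k\operatorname{rank}e_k\le m+o(m).\tag{5}$$
The three images together span a space of dimension $m-o(m)$. If the profile is a probability vector, it follows that
$$\dim\sum_{k\in S}\operatorname{im}e_k\ge m\sum_{k\in S}w_k-o(m)\qquad\text{for all }S\subseteq\{0,1,2\}.\tag{6}$$

Put $w(\theta)=\big((1-\theta)^2,\ 2\theta(1-\theta),\ \theta^2\big)$.

**Proposition IV.2.** For every effectively closed $E\subseteq(0,1)$, there is a system in two variables with the following property. For $\theta\in(0,1)$, it has an approximate solution with profile $w(\theta)$ if and only if $\theta\in E$.

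*Proof.* The construction is in Appendix A. ∎

## V. Prescribing Where Linear Coding Is Optimal

**Theorem V.1.** Let $E\subseteq(0,1)$ be non-empty and effectively closed. There are a finite commutative local Frobenius ring $\mathfrak R$ of characteristic 2 and an injection $\Phi:\{0,1\}^9\to\mathfrak R$ with the following properties, for all $\theta\in(0,1)$.

1. Let $X_\theta$ be the i.i.d. source whose letters are $\Phi(c_0,\dots,c_8)$, with $c_0,\dots,c_8$ independent Bernoulli($\theta$) bits. Then
$$r_{\rm lin}(X_\theta)=h(X_\theta)\iff\theta\in E .$$
2. The same equivalence holds for a family $\tilde X_\theta$ of irreducible aperiodic Markov chains with state space $\mathfrak R$, whose transition probabilities are integer polynomials in $\theta$.

**Remark 2.** Since $\mathfrak R$ is Frobenius, the loss for $\theta\notin E$ applies to all module encoders as well. By Corollary III.3, the theorem carries over to linear schemes for computing a Markovian sum.

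**Corollary V.2.** There is one finite commutative Frobenius ring over which both statements below hold, for i.i.d. sources and also for irreducible Markov chains on the whole ring.

1. No algorithm decides, from the rational probabilities defining the source, whether linear coding is optimal.
2. As a function of these probabilities, $r_{\rm lin}$ has no single-letter formula.

*Proof.* Let $K\subseteq\{2,3,\dots\}$ be computably enumerable and undecidable, and let $E=\{1/j:\ j\ge2,\ j\notin K\}$. This set is effectively closed: remove the intervals $(\frac1{j+1},\frac1j)$ for $j\ge1$, and $(\frac1{j+1},\frac1{j-1})$ for $j\in K$.

Linear coding is optimal at $\theta=1/j$ exactly when $j\notin K$, which proves 1). In both families the entropy rate is a definable function of $\theta$, so a single-letter formula for $r_{\rm lin}$ would make $E$ definable. But $E$ is infinite and contains no interval, contrary to Theorem II.7. ∎

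**Remark 3.** For this ring, direct sums of a fixed finite list of modules do not suffice in Theorem III.1. Otherwise $r_{\rm lin}$ would be, for i.i.d. sources, the value of a finite linear program in single-letter entropies.

*Proof of Theorem V.1.*

**1) The ring.** Take the system of Proposition IV.2, with variables $b_1,b_2$, and put $b_0=1$. Let $\delta$ bound the degrees of $e_0,e_1,e_2$ and of all members of $\mathcal S$. Let $\mathcal P_j$ be the space of non-commutative polynomials in $b_1,b_2$ of degree at most $j$. Define four vector spaces over $\mathbb F_2$:

- $\mathsf X$ is a copy of $\mathcal P_\delta$, with elements written $x(f)$;
- $\mathsf Y$ has basis $y_0,y_1,y_2$;
- $\mathsf Z=\mathcal P_{\delta+1}/\operatorname{span}\mathcal S$, with elements written $z(f)$;
- $\mathsf U$ has basis $u_0,u_1,u_2$.

Let $\mathfrak A=\mathbb F_2\oplus(\mathsf X\oplus\mathsf Y)\oplus(\mathsf Z\oplus\mathsf U)$, graded in degrees $0,1,2$. Multiplication in degree one is the symmetric bilinear map given by
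$$x(f)\,y_j=z(fb_j),\qquad y_0y_j=u_j,\qquad x(f)x(g)=y_1^2=y_1y_2=y_2^2=0 .$$
Products of total degree above two are zero, which makes the multiplication associative. Thus $\mathfrak A$ is a commutative local ring. Its maximal ideal $\mathfrak p$ satisfies $\mathfrak p^2=\mathsf Z\oplus\mathsf U$ and $\mathfrak p^3=0$.

We take $\mathfrak R=\widehat{\mathfrak A}$. By Lemma II.3, for the first assertion it suffices to study $r_{\rm mod}$ over $\mathfrak A$.

**2) The source.** The elements $z(e_0),z(e_1),z(e_2)$ are linearly independent. Indeed, since $E\ne\emptyset$, there is an approximate solution whose profile has three positive entries. If $\sum_{k\in S}e_k$ were in $\operatorname{span}\mathcal S$, multiplying by $e_l$ for some $l\in S$ would give $e_l\approx0$ in that solution, a contradiction.

Let $\kappa=c_0+c_1$, added as integers, so that $\kappa$ has distribution $w=w(\theta)$. Define
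$$\Phi(c)=c_0+\big(c_1x(1)+c_2y_0+c_3y_1+c_4y_2\big)+\big(c_5u_0+c_6u_1+c_7u_2+c_8z(e_\kappa)\big).$$
This map is injective. Write $H=H_2(\theta)>0$ and $\mathsf G=\operatorname{span}\{x(1),y_0,y_1,y_2\}$. We need the following values.

| Ideal $\mathfrak I$ | Bits hidden by passing to the coset | $h_{\mathfrak I}/H$ |
|---|---|---|
| $\mathfrak A$ | all | $9$ |
| $\mathbb F_2u_0$ | $c_5$ | $1$ |
| $y_0\mathfrak p$ | $c_5,\dots,c_8$ | $4$ |
| $\mathsf G\oplus\mathfrak p^2$ | $c_1,\dots,c_8$ | $8$ |
| $\mathfrak I_k=\mathsf U\oplus\mathbb F_2z(e_k)$ | $c_5,c_6,c_7$, and $c_8$ when $\kappa=k$ | $3+w_k$ |

The third row uses $u_j=y_0y_j$ and $z(e_k)=y_0x(e_k)$.

**3) Optimality implies $\theta\in E$.** Suppose $r_{\rm mod}=9H$. By Theorem III.1, there are feasible pairs $(t,M)$ with $t\dim M\to9H$. Replacing $(t,M)$ by $(t/j,M^j)$, we may assume that $\rho=H/t\to\infty$. Then
$$\dim M=9\rho+o(\rho),\qquad\dim M\mathfrak I\ge\rho\,h_{\mathfrak I}/H .$$

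Put $M_0=M/M\mathfrak p$, $M_1=M\mathfrak p/M\mathfrak p^2$ and $M_2=M\mathfrak p^2$. The space $Mu_0$ is an image of $M_0$, so $\dim M_0\ge\rho$. The space $M(y_0\mathfrak p)$ is the image of $y_0:M_1\to M_2$, so this map has rank at least $4\rho$. The resulting lower bounds $\rho,4\rho,4\rho$ on the three dimensions add up to $9\rho$, and hence each is tight up to $o(\rho)$.

Set $m=\dim M_0$. We have shown that $m=\rho+o(\rho)$, that $M_1$ and $M_2$ have dimension $4m+o(m)$, and that $y_0:M_1\to M_2$ has cokernel of dimension $o(m)$. By the fourth row of the table, $\dim(M\mathsf G+M_2)\ge8\rho$. So $M_0\mathsf G$ has codimension $o(m)$ in $M_1$.

Now let $L=M_1/M_0\mathsf Y$ and $N=M_2/M_0\mathsf U$. Multiplication by $x(f)$, $y_j$ and $z(f)$ induces maps
$$\xi_f:M_0\to L,\qquad\upsilon_j:L\to N,\qquad\zeta_f:M_0\to N .$$
The map $\upsilon_j$ is well defined because $\mathsf{YY}\subseteq\mathsf U$. The multiplication table gives
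$$\xi_f\upsilon_j=\zeta_{fb_j}.\tag{7}$$

By the previous paragraph, $\xi_1$ and $\upsilon_0$ have cokernels of dimension $o(m)$. Also $\dim N\ge\dim M_2-3m=m-o(m)$. It follows that $L$ and $N$ both have dimension $m+o(m)$. Consequently $\xi_1$, $\upsilon_0$ and $\zeta_1=\xi_1\upsilon_0$ all have kernels and cokernels of dimension $o(m)$.

Choose endomorphisms $B_1,B_2$ of $M_0$ with $B_j\zeta_1\approx\zeta_{b_j}$. We claim that
$$\zeta_f\approx f(B)\,\zeta_1\qquad\text{for all }f\in\mathcal P_{\delta+1}.\tag{8}$$
This is clear for $f=1$. Suppose it holds for a monomial $f$ of degree at most $\delta$. By (7), $\xi_f\upsilon_0\approx f(B)\xi_1\upsilon_0$, and cancelling $\upsilon_0$ gives $\xi_f\approx f(B)\xi_1$. Therefore, for $j=1,2$,
$$\zeta_{fb_j}=\xi_f\upsilon_j\approx f(B)\xi_1\upsilon_j=f(B)\zeta_{b_j}\approx f(B)B_j\zeta_1 .$$
Induction and linearity prove (8).

Thus $\operatorname{rank}f(B)=\operatorname{rank}\zeta_f+o(m)$. For $f\in\mathcal S$ we have $\zeta_f=0$, so $(B_1,B_2)$ is an approximate solution. The last row of the table gives
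$$\operatorname{rank}\zeta_{e_k}=\dim M\mathfrak I_k-\dim M\mathsf U\ge(3+w_k)\rho-3m=w_km-o(m).$$
Since $\sum_kw_k=1$, inequality (5) forces the profile to be $w(\theta)$. By Proposition IV.2, $\theta\in E$.

**4) $\theta\in E$ implies optimality.** Let $(B_1,B_2)$ be an approximate solution on $V=\mathbb F_2^m$ with profile $w(\theta)$, and let $B_0$ be the identity. The quotient
$$\overline V=V\Big/\sum_{f\in\mathcal S}Vf(B)$$
has dimension $m-o(m)$. Define a graded space $M=M_0\oplus M_1\oplus M_2$ by
$$M_0=V,\qquad M_1=V\otimes\mathsf G,\qquad M_2=\overline V\oplus(V\otimes\mathsf U).$$
Let $\mathfrak A$ act on $M_0$ by
$$v\cdot x(f)=vf(B)\otimes x(1),\quad v\cdot y_j=v\otimes y_j,\quad v\cdot z(f)=\overline{vf(B)},\quad v\cdot u_j=v\otimes u_j,$$
and on $M_1$ by
$$
\begin{aligned}
(v\otimes x(1))\cdot x(f)&=0,&(v\otimes x(1))\cdot y_j&=\overline{vB_j},\\
(v\otimes y_j)\cdot x(f)&=\overline{vf(B)B_j},\quad&(v\otimes y_j)\cdot y_l&=v\otimes y_jy_l .
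\end{aligned}
$$
Products of total degree above two are zero. The action of $z(f)$ is well defined by the choice of $\overline V$. The only module identities to check are $(v\cdot a)\cdot a'=v\cdot(aa')$ for $v\in M_0$ and $a,a'$ of degree one, and they are immediate from the formulas. We have $\dim M=9m-o(m)$.

Let $\mathfrak I\subseteq\mathfrak p$ be any proper ideal. Let $\mathfrak I'$ be its projection to degree one, and let $\mathfrak I''=\mathfrak I\cap\mathfrak p^2$. Put
$$\alpha=\dim(\mathfrak I'\cap\mathsf G),\qquad\beta=\dim(\mathfrak I''\cap\mathsf U),\qquad S=\{k:\ z(e_k)\in\mathfrak I''+\mathsf U\}.$$

We first bound $h_{\mathfrak I}$ by the chain rule. A binary vector known modulo a fixed subspace of dimension $j$ is determined by a further $j$ fixed coordinates. The coset $\Phi(c)+\mathfrak I$ determines $c_0$. It also determines the degree-one part modulo $\mathfrak I'\cap\mathsf G$, so $c_1,\dots,c_4$ contribute at most $\alpha H$. Given $c_0,\dots,c_4$, the coset determines the degree-two part modulo $\mathfrak I''$. This determines $c_8$ unless $\kappa\in S$, so $c_8$ contributes at most $H\sum_{k\in S}w_k$. Finally, $c_5,c_6,c_7$ contribute at most $\beta H$. Hence
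$$h_{\mathfrak I}\le H\Big(\alpha+\beta+\sum_{k\in S}w_k\Big).\tag{9}$$

On the module side, the projection of $M\mathfrak I$ to $M_1$ contains $V\otimes(\mathfrak I'\cap\mathsf G)$. The space $M\mathfrak I\cap M_2$ contains $V\otimes(\mathfrak I''\cap\mathsf U)$, and its projection to $\overline V$ contains the image of $\sum_{k\in S}Ve_k(B)$. By (6),
$$\dim M\mathfrak I\ge m\Big(\alpha+\beta+\sum_{k\in S}w_k\Big)-o(m).\tag{10}$$

There are finitely many ideals. By (9), (10) and Remark 1, the pair $(H/m,\ M\oplus\mathfrak A^j)$ is feasible for some $j=o(m)$. Its value tends to $9H$, so $r_{\rm mod}=9H=h(X_\theta)$. This proves the first assertion.

**5) The Markov family.** The elements $1$, $x(1)$, $y_j$, $u_j$, $z(e_k)$ are linearly independent. Extend them to a basis of $\mathfrak R$ using elements of the maximal ideal. Let $\Psi:\mathfrak R\to\mathbb F_2^9$ be the linear map that sends $1,x(1),y_0,y_1,y_2,u_0,u_1,u_2$ to the first eight unit vectors, every $z(e_k)$ to the ninth, and the added elements to zero.

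Then $\Psi(\Phi(c))=c$, and $T=\ker\Psi$ lies in the maximal ideal. Every element of $\mathfrak R$ is uniquely $\Phi(c)+\tau$ with $\tau\in T$. Fix a cyclic permutation $\sigma$ of the whole set $T$, and put
$$\tilde X_\theta^{(i)}=\Phi(c^{(i)})+\tau^{(i)},\qquad\tau^{(i+1)}=\sigma^{c_0^{(i)}}(\tau^{(i)}),$$
where $\tau^{(1)}$ is uniform and independent of the bits. This is a stationary, irreducible and aperiodic Markov chain on $\mathfrak R$, with transition probabilities of the required form.

Let $\mathfrak I$ be a proper ideal of $\mathfrak R$, possibly zero. Each of $X_\theta^n+\mathfrak I^n$ and $\tilde X_\theta^n+\mathfrak I^n$ determines the bits $c_0^{(i)}$. Given $\tau^{(1)}$, each therefore determines the other. So the two sources have the same entropy rate and the same numbers $h_{\mathfrak I}$. By Theorem III.1 they have the same $r_{\rm lin}$. ∎

## VI. Labellings: Fixed versus Free

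In Theorem V.1 the labelling $\Phi$ is fixed, as it is when a prescribed ring sum must be computed. For compression alone, [1, Theorem IV.2] allows any injection of the alphabet into the ring. That freedom removes the obstruction.

**Theorem VI.1.** Let $\mathfrak R$ be a finite commutative ring, and let $X$ be a source on an alphabet of size at most $|\mathfrak R|$. There is an injection $\Phi$ of the alphabet into $\mathfrak R$ with $r_{\rm mod}(\Phi(X))=h(X)$. If $\mathfrak R$ is Frobenius, then also $r_{\rm lin}(\Phi(X))=h(X)$.

*Proof.* Write $\mathfrak R$ as a product of local rings. Choose a composition series $\mathfrak R=\mathfrak J_0\supset\dots\supset\mathfrak J_\ell=0$ that exhausts the factors one after another. Its indices split into blocks, one for each factor. The order $q_j=|\mathfrak J_{j-1}/\mathfrak J_j|$ is constant on each block, being the size of that factor's residue field.

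Represent the letters by distinct digit strings $(D_1,\dots,D_\ell)$, where $D_j$ takes $q_j$ values, and put
$$g_j=h(D_1,\dots,D_j)-h(D_1,\dots,D_{j-1}).$$
Reorder the digits within each block, always taking next a digit that maximizes $g_j$. Since conditioning reduces entropy, $g_j$ is then non-increasing within each block.

Let $\Phi=\sum_j\iota_j(D_j)$, where $\iota_j$ enumerates coset representatives of $\mathfrak J_j$ in $\mathfrak J_{j-1}$. Then $\Phi+\mathfrak J_j$ and $(D_1,\dots,D_j)$ determine each other.

Call $j$ a *pivot* of an ideal $\mathfrak I$ if $\mathfrak I\cap\mathfrak J_{j-1}\not\subseteq\mathfrak J_j$. If $j$ is not a pivot, then $\Phi+\mathfrak I$ and $\Phi+\mathfrak J_{j-1}$ together determine $\Phi+\mathfrak J_j$. The chain rule gives
$$h_{\mathfrak I}\le\sum_{j\text{ pivot}}g_j.$$

Let $M_j$ be the component of $\mathfrak R/\mathfrak J_j$ in the local factor to which $j$ belongs. Each $\mathfrak J_{i-1}/\mathfrak J_i$ is simple, so $\log|M_j\mathfrak I|$ equals $\log q_j$ times the number of pivots $i\le j$ in the block of $j$. Put $\lambda_j=(g_j-g_{j+1})/\log q_j\ge0$, reading $g_{j+1}$ as zero at the end of a block. Telescoping yields
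$$\sum_j\lambda_j\log|M_j\mathfrak I|=\sum_{j\text{ pivot}}g_j\ge h_{\mathfrak I},$$
with equality for $\mathfrak I=\mathfrak R$. The pairs $\big(1/m,\ \bigoplus_jM_j^{\lceil m\lambda_j\rceil}\big)$ are therefore feasible, and their values tend to $h(X)$. Theorem III.1 completes the proof. ∎

**Example VI.2.** Let $X$ be i.i.d. uniform on three letters. Let $\mathfrak A=\mathbb F_2\oplus V$, with $V^2=0$ and $\dim V=\ell\ge2$. Both $\mathfrak A$ and $\widehat{\mathfrak A}$ have residue field $\mathbb F_2$. In either ring and under any labelling, two labels therefore differ by a non-zero element $v$ of the maximal ideal. The ideal $\mathfrak I$ generated by $v$ has $h_{\mathfrak I}\ge2/3$.

1. Over the Frobenius ring $\widehat{\mathfrak A}$, the square of the maximal ideal has order 2, so $|\mathfrak I|\le4$. Every labelling thus has
$$r_{\rm HS}\ge\tfrac13\log|\widehat{\mathfrak A}|,$$
while some labelling has $r_{\rm lin}=\log3$ by Theorem VI.1. This ratio is of the largest possible order, since (2) always gives $r_{\rm HS}\le h(X)\log|\mathfrak R|$.

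2. Over $\mathfrak A$, let $M\subseteq\mathfrak A^k$ be a submodule, and let $a$ be the dimension of its image in $(\mathfrak A/V)^k$. Then $\dim M\mathfrak I=a$ and $\dim MV=a\ell$, so $\dim M\ge a(\ell+1)$. By Theorem III.1, every labelling has
$$r_{\rm lin}\ge\tfrac23(\ell+1)>\log3.$$
So the last assertion of Theorem VI.1 fails without the Frobenius assumption.

## VII. Conclusions

The rate of [1] is exact when every output symbol of the encoder is charged in full. When only distinct outputs are counted, it can be improved by a factor of order $\log|\mathfrak R|$, and the exact limit is the infimum over modules in Theorem III.1. For one commutative Frobenius ring with a fixed labelling, that limit has no single-letter formula, and its equality with the entropy rate is undecidable.

Two questions are not settled here. One is whether $r_{\rm lin}$ can always be computed to a prescribed accuracy. The other is whether Theorem VI.1 extends to non-commutative rings.

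## Appendix A: Proof of Proposition IV.2

**1) Polynomial inequalities.** Let $W$ describe $E$ as in Definition II.4, and let $P$ be given by Theorem II.6. Consider
$$2(c\theta-a)(c\theta-b)+2(a-b)^2P(a,b,c,\mathbf t)^2.\tag{11}$$
Since $(c\theta-a)(c\theta-b)\ge-(a-b)^2/4$, this expression is non-negative when $P\ne0$. When $P=0$, it is negative exactly for $\theta\in(a/c,b/c)$.

With $w=w(\theta)$, substitute $1=w_0+w_1+w_2$, $2\theta=w_1+2w_2$ and $\theta^2=w_2$. Then (11) becomes $\sum_kw_kQ_k(\nu)$, where the $Q_k$ are integer polynomials in $\nu=(a,b,c,\mathbf t)\in\mathbb N^d$. Thus
$$\theta\in E\iff\sum_kw_kQ_k(\nu)\ge0\ \text{ for all }\nu\in\mathbb N^d.\tag{12}$$

**2) Inequalities on words.** Write $Q_k(\nu)=\sum_\alpha q_{k,\alpha}\nu^\alpha$, where $\alpha$ ranges over all multi-indices up to the largest degree of the $Q_k$. For a word $\omega$ over $\{1,\dots,d\}$, let $\nu(\omega)$ be its vector of letter counts. With the convention $0^0=1$, the functions
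$$f_{k,\alpha}(\omega)=w_k\,\nu(\omega)^\alpha(2d)^{-|\omega|}\tag{13}$$
are the unique solution of
$$f_{k,0}(\emptyset)=w_k,\qquad f_{k,\alpha}(\emptyset)=0\quad(\alpha\ne0),\tag{14}$$
$$2d\,f_{k,\alpha}(a\omega)=\sum_{j=0}^{\alpha_a}\binom{\alpha_a}{j}f_{k,\alpha-j\mathbf 1_a}(\omega)\quad\text{for all letters }a\text{ and words }\omega.\tag{15}$$
Here $\mathbf 1_a$ is the $a$th unit vector. By (12), $\theta\in E$ if and only if these functions satisfy
$$\sum_{k,\alpha}q_{k,\alpha}f_{k,\alpha}(\omega)\ge0\quad\text{for all }\omega.\tag{16}$$

Abbreviate $(k,\alpha)$ by $i$. Conditions (15) and (16) amount to finitely many conditions of the form
$$\sum_{(i,v)\in\Lambda}f_i(v\omega)\le\sum_{(i,v)\in\Lambda'}f_i(v\omega)\quad\text{for all }\omega.\tag{17}$$
Here $\Lambda,\Lambda'$ are finite lists with repetitions allowed, and each word $v$ has length at most one. By adding a common term, we may assume both lists are non-empty. The lists do not depend on $\theta$.

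There are $d^j$ words of length $j$. So there is an integer $D$, independent of $\theta$, such that the functions (13) satisfy
$$\sum_{i,\omega}(|\omega|+1)f_i(\omega)\le D.\tag{18}$$

**3) The system.** We use block matrices whose $m\times m$ blocks are separate variables. An equation between block matrices stands for finitely many polynomial equations.

Take variables $e_0,e_1,e_2$ with the equations of Definition IV.1. Take $Dm\times Dm$ unknowns $S_i$, $T_a$ and $C$. Write $T_\omega$ for the product of the $T_a$ along $\omega$, and put
$$F_i(\omega)=S_iT_\omega C .$$

To encode (14), impose $S_{k,\alpha}C=0$ for $\alpha\ne0$. For each $k$, also impose
$$S_{k,0}C=K_1e_kK_2,\qquad e_k=K_3S_{k,0}CK_4,\tag{19}$$
with fresh unknowns $K_1,\dots,K_4$ of the appropriate sizes.

Next consider one condition (17), with lists of lengths $p$ and $p'$. Let $S_\Lambda=\operatorname{diag}(S_iT_v)_{(i,v)\in\Lambda}$ and $F_\Lambda(\omega)=\operatorname{diag}(F_i(v\omega))_{(i,v)\in\Lambda}$, and define $S_{\Lambda'}$ and $F_{\Lambda'}$ likewise. With fresh unknowns $K,K'$, put
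$$\Sigma=\begin{bmatrix}S_\Lambda&KS_{\Lambda'}\end{bmatrix},\qquad\Theta_a=T_a^{\oplus(p+p')},\qquad\Gamma=\begin{bmatrix}C^{\oplus p}\\C^{\oplus p'}K'\end{bmatrix}.$$
Then
$$\Sigma\Theta_\omega\Gamma=F_\Lambda(\omega)+KF_{\Lambda'}(\omega)K'.\tag{20}$$
With one more fresh unknown $\Pi$, impose
$$\Sigma\Pi=\Sigma,\qquad\Pi\Theta_a\Pi=\Pi\Theta_a\quad(1\le a\le d),\qquad\Pi\Gamma=0.\tag{21}$$
Doing this for every condition (17) completes a finite system.

**4) An approximate solution with profile $w(\theta)$ forces $\theta\in E$.** Pass to a subsequence along which $f_i(\omega)=\lim\operatorname{rank}F_i(\omega)/m$ exists for every $i$ and $\omega$. These limits satisfy (14), by (19) and the equations preceding it.

For each fixed word, (21) and induction on its length give $\Sigma\Theta_\omega\approx\Sigma\Theta_\omega\Pi$, and hence $\Sigma\Theta_\omega\Gamma\approx0$. By (20),
$$\operatorname{rank}F_\Lambda(\omega)\le\operatorname{rank}F_{\Lambda'}(\omega)+o(m).$$
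So the limits satisfy every condition (17). They therefore equal (13) and satisfy (16), which means $\theta\in E$.

**5) Each $\theta\in E$ gives an approximate solution.** Let $f_i$ be as in (13). For every $i$ and $\omega$, take $\lfloor mf_i(\omega)\rfloor$ directed paths whose edge labels spell $\omega$, and say that they have *type* $(i,\omega)$. All paths are disjoint. By (18) they have at most $Dm$ vertices in total. Add unused vertices to reach $Dm$, and take the vertices as a basis.

Let $T_a$ move a vertex along its outgoing edge if that edge has label $a$, and send it to zero otherwise. Let $S_i$ be the coordinate projection onto the first vertices of the paths of types $(i,\cdot)$. Let $C$ be the coordinate projection onto the last vertices of all paths. Then $F_i(\omega)$ sends the first vertex of each path of type $(i,\omega)$ to its last vertex, and sends every other vertex to zero.

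Choose $e_0,e_1,e_2$ to be complementary coordinate projections of ranks $w_km+O(1)$. We have $S_{k,\alpha}C=0$ for $\alpha\ne0$, and $\operatorname{rank}(S_{k,0}C)=\lfloor w_km\rfloor$. So (19) can be satisfied up to rank $O(1)$.

It remains to satisfy (21). Each entry $(i,v)$ of $\Lambda$ or $\Lambda'$ indexes its own copy of the graph. In that copy, call the first vertex of a path of type $(i,v\omega)$ an *$\omega$-start*. A vertex is an $\omega$-start for at most one $\omega$, and $S_\Lambda$ sends every vertex that is not a start to zero.

By (17), the number of $\omega$-starts for $\Lambda$ exceeds the number for $\Lambda'$ by at most $p'$. For each $\omega$, match as many of the former as possible injectively to the latter. The total number of unmatched starts for $\Lambda$ is at most
$$\sum_\omega\min\Big\{p',\ m\sum_{(i,v)\in\Lambda}f_i(v\omega)\Big\}=o(m),$$
by (18) and dominated convergence.

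Let $K$ send each matched start $x$ to its partner $x'$. Let $K'$ send the last vertex of the path of $x'$ to the last vertex of the path of $x$. Both maps send all other vertices to zero. Since the characteristic is 2, (20) gives $x\Sigma\Theta_\omega\Gamma=0$ for every matched $x$ and every word $\omega$.

The span of all these vectors $x\Sigma\Theta_\omega$ is thus invariant under each $\Theta_a$ and annihilated by $\Gamma$. Let $\Pi$ be a projection onto this span. The last two equations of (21) then hold exactly. The first holds on every basis vector except possibly the unmatched starts, so it holds up to rank $o(m)$. This is an approximate solution with profile $w(\theta)$.

**6) Reduction to two variables.** Let $\chi_1,\dots,\chi_g$ be the variables of the system, and put $N=g+2$. Define
$$\varepsilon_{kl}=b_1^{N-k}\,b_2\,b_1^{N-1}\,b_2\,b_1^{l-1},\qquad p_i=\sum_{k=1}^N\varepsilon_{k,i+1}\,b_2\,\varepsilon_{i+1,k},$$
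and substitute $p_i$ for $\chi_i$ throughout. An approximate solution of the new system gives one of the old system with the same profile.

Conversely, suppose matrices $\chi_i$ are given. Let $U_{kl}$ be the $N\times N$ matrix units, and set
$$B_1=\sum_{k<N}U_{k,k+1}\otimes1,\qquad B_2=U_{N,1}\otimes1+\sum_{i=1}^gU_{i+1,i+1}\otimes\chi_i .$$
Then $B_2B_1^{N-1}B_2=U_{N,1}\otimes1$. Hence $\varepsilon_{kl}(B)=U_{kl}\otimes1$ and $p_i(B)=1\otimes\chi_i$. So an approximate solution of the old system gives one of the new system with the same profile. ∎

## Appendix B: Proof of Lemma II.2

Given the coset sequence $X^n+\mathfrak I^n$, define a distribution $Q$ on the compatible sequences as follows. Independently for each class $A$, fill the positions assigned to $A$ with a Markov chain that has transition matrix $\mathbf S_A$ and a uniform initial state. By Gibbs' inequality,
$$H(X^n\mid X^n+\mathfrak I^n)\le\mathbb E[-\log Q(X^n)].$$

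Almost surely, only transitions of positive $\mathbf S_A$-probability occur, so $-\frac1n\log Q(X^n)$ is uniformly bounded. By the ergodic theorem, applied to $X$ and to each observed chain, it converges almost surely to $\sum_A\pi(A)H(\mathbf S_A|\pi_A)$. Dividing by $n$ and using bounded convergence proves the inequality, and (2) follows from (1). ∎
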